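\documentclass[12pt,onecolumn]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Balancing demand-supply in undirected distribution networks without foresight: a small capacity margin and a polylogarithmic storage factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A connected single-commodity network with two-way edges of bounded capacity and $n$ nodes of bounded storage is considered. All that is assumed about the demand is that a planner with perfect foresight could serve it. For every $\varepsilon\in(0,1]$, a causal controller is designed which serves all such demands when the edge capacities are multiplied by $1+\varepsilon$ and the storages by $O(L^3/\varepsilon)$. Here $L$ is the logarithm of the ratio between the slowest and the fastest time constant of the network, and $L=O(\log n)$ for polynomially bounded data. The controller is distributed and tolerates, at each hop, a communication delay of $1/L$ times the fastest time constant. The result extends to heterogeneous monotone nonlinear nodes under a growth condition. On suitable networks every causal controller needs a storage factor of order $\log n$, of order $1/\varepsilon$ up to a logarithm, and, if $\varepsilon=0$, at least $n$.
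\end{abstract}

\section{Introduction}

De Persis \cite{dp} showed that controllers at the edges of a distribution network can balance a time-varying demand if they contain a model of the exosystem which generates it. He left open the treatment of state and input constraints, of more complex demands, and of more general nonlinear nodes. The constraints change the nature of the problem. A peak of demand may exceed what the edges can carry, and it can then be met only with material that was put in the right place beforehand. This suggests that a constrained network cannot be run well without a model which predicts the demand. The present paper asks how much such a model can be worth.

{\it Main contribution.} We compare a controller which has no model of the demand with a central planner who knows its entire future. Theorem \ref{th.main} shows that, on every connected undirected network, a distributed controller serves every demand that the planner can serve, provided that it is given $1+\varepsilon$ times the edge capacities and $O(L^3/\varepsilon)$ times the storage, and that communication is not too slow. The number $L$ is defined in (\ref{L}). On a simple graph with equal storages and equal capacities it is at most $\lceil 2\log_2 n\rceil$. Theorem \ref{th.nonl} extends the result to a class of heterogeneous nonlinear nodes. Theorem \ref{th.lower} shows that a logarithm of $n$ cannot be avoided, that the exponent of $\varepsilon$ is optimal, and that without a margin the storage factor can be as large as $n$.

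{\it Literature review.} The internal model approach is developed further in \cite{bdp}. Flow constraints under constant demand are studied in \cite{wvds,tsdp}. The robust control approach of \cite{bmu} allows unknown time-varying demands, but requires that each value of the demand can be cancelled by an admissible flow. A similar cut condition is assumed in the work on adversarial load balancing \cite{akk}.

The closest results concern packet routing against an adversary. On general networks, local balancing rules keep the buffers bounded at full load when there is a single destination, with bounds polynomial in $n$ \cite{abbs}. They achieve a fraction $1-\varepsilon$ of the optimal throughput if the buffers are enlarged by a factor of order $\ell/\varepsilon$, where $\ell$ is a path length which may be of order $n$ \cite{abs}. These two papers allow directed and changing graphs, which we do not. Logarithmic buffers are known for paths and trees with one destination \cite{dlno,psr}. For an adversary who may inject a burst at every node of a path, a logarithmic factor is both sufficient and necessary \cite{ros}. General topologies are named as an open direction for this line of work in \cite{mpsr}. To our knowledge, no polylogarithmic storage factor with capacity factor $1+\varepsilon$ was known for general networks, even with centralized control.

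Several tools are borrowed. Sending full flow down a price difference is the back-pressure rule \cite{te}, used with exponential potentials in \cite{al}. Sherman \cite{sh} used a soft maximum to turn a crude routing scheme into a nearly optimal one for static flows. Solving a global program by averaging local solutions follows \cite{kmw}, and our filter bank is a causal Littlewood--Paley decomposition. The main new step is Lemma \ref{l.main}, in which a single back-pressure flow makes the unserved demand cheap to route at all time scales at once.

Section \ref{sec.model} states the problem and Section \ref{sec.design} solves it. Nonlinear nodes are treated in Section \ref{sec.nonl} and lower bounds in Section \ref{sec.lower}. The last section lists what remains open.

\section{Distribution networks with storage and capacity constraints}\label{sec.model}

The network is described by
\begin{equation}\label{net}
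\dot x=B\lambda+d,\qquad x(0)=0,
\end{equation}
where $x_i$ is the quantity stored at node $i$, measured from the middle of its storage, $\lambda\in\R^m$ is the vector of flows, and the demand-supply $d:\R_+\to\R^n$ is locally integrable. The matrix $B=(b_{ik})$ is the incidence matrix of an undirected graph with $n\ge2$ nodes. Column $k$ has the entry $+1$ at the positive end $k^+$ of edge $k$ and $-1$ at the other end. We also allow \emph{external} edges, which have a positive end only and model a controlled exchange with the outside.

\begin{assumption}\label{a.conn}
The graph is connected.
\end{assumption}

This assumption holds throughout. Each node has a storage bound $s_i>0$ and each edge a capacity $c_k>0$. Absolute values of vectors and inequalities between them are meant componentwise, $\sign 0=0$, and all signals vanish for $t<0$.

\begin{definition}\label{d.feas}
The demand $d$ is \emph{feasible} if there is a measurable flow $\lambda^\ast$ such that $y(t)=\int_0^t(B\lambda^\ast+d)$ satisfies
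\[
|\lambda^\ast(t)|\le c,\qquad |y(t)|\le s\qquad\text{for all }t\ge0 .
\]
\end{definition}

The flow $\lambda^\ast$ is the planner's and may depend on the future of $d$. Neither $\lambda^\ast$ nor $y$ is known to the controller.

\begin{example}
On a triangle with unit capacities and storages let $d(t)=A\sin(\omega t)\,(1,-1,0)^T$, with $A,\omega>0$. Only for $A\le2$ can an admissible flow cancel $d$ at each instant. However, $d$ is feasible for every $A\le\omega/2$, with $\lambda^\ast=0$.
\end{example}

A \emph{causal controller} assigns a measurable flow $\lambda$ to each demand $d$ in such a way that, for every $t$, $\lambda|_{[0,t]}$ depends only on $d|_{[0,t]}$. Let $\dist(i,i')$ be the graph distance between two nodes. For an edge $k$, let $\dist(i,k)$ be one plus the distance from $i$ to the nearest end of $k$. Given $h>0$, a controller is \emph{$h$-distributed} if $\lambda_k(t)$ is a function of the restrictions of the signals $x_i$ to the intervals $[0,t-h\dist(i,k)]$. In other words, measurements travel along the graph and each hop takes time $h$. The data $B,s,c$ are known, and neither computation nor message size is restricted. Unlike in \cite{dp}, the levels $x_i$ are measured, and not only their differences $z=B^Tx$.

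\medskip
\noindent{\bf Constrained balancing without foresight.} Given a \emph{margin} $\varepsilon\ge0$, find a causal, and if possible $h$-distributed, controller such that for every feasible demand
\[
|\lambda(t)|\le(1+\varepsilon)c,\qquad |x(t)|\le Rs\qquad\text{for all }t\ge0,
\]
with a \emph{storage factor} $R$ as small as possible.
\medskip

Let $\kappa_i=\sum_k|b_{ik}|c_k$ be the total capacity at node $i$, and define
\begin{equation}\label{L}
T_{\min}=\min_i\frac{s_i}{\kappa_i},\qquad
T_{\max}=\frac{\one^Ts}{c_{\min}},\qquad
L=\Big\lceil\log_2\frac{T_{\max}}{T_{\min}}\Big\rceil .
\end{equation}
Since $T_{\max}/T_{\min}\ge\sum_i\kappa_i/c_{\min}$ and $\kappa_i\le mc_{\max}$, we have $L\ge1$ and
\begin{equation}\label{nm}
\max\{n,m\}\le2^L\le 2nm\,\frac{s_{\max}}{s_{\min}}\,\frac{c_{\max}}{c_{\min}} .
\end{equation}
Thus $L=O(\log n)$ if $m$ and the last two ratios are polynomially bounded in $n$.

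\section{Design of the flow regulators}\label{sec.design}

Fix $\varepsilon\in(0,1]$ and set, for $j=0,1,\ldots,L$,
\begin{equation}\label{par}
a=\frac{5120L}{\varepsilon},\qquad T_j=2^jT_{\min},\qquad\theta_j=4T_j,\qquad\tau_j=\frac{La^2T_j}{128}.
\end{equation}
Note that $\theta_j\le\tau_j$. The flow is a sum $\lambda=\lambda^0+\lambda^1$. The main flow $\lambda^0$ uses the nominal capacity and leaves the residual demand
\[
\rho=d+B\lambda^0 .
\]
The correcting flow $\lambda^1$ splits $\rho$ into frequency bands and routes each band separately. There are about $L$ bands, so each may use only a fraction of order $\varepsilon/L$ of the capacity. The task of $\lambda^0$ is to make this sufficient.

The nodes run the filters
\begin{equation}\label{xi}
\dot\xi_j=\frac{x-\xi_j}{\tau_j}+B\lambda^1,\qquad \xi_j(0)=0,\qquad r_j=x-\xi_j,\qquad j=0,\ldots,L .
\end{equation}
The $i$th component involves only $x_i$ and the edges at $i$. As $\dot x=\rho+B\lambda^1$, whatever $\lambda^1$ is we have
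\begin{equation}\label{r}
\dot r_j=-r_j/\tau_j+\rho,\qquad r_j(0)=0 .
\end{equation}

For a scale $j$ and a node $v$, let $N_{jv}$ be the set of nodes at distance at most $2^jL$ from $v$, and let $E_{jv}$ be the set of edges with an end in $N_{jv}$. For $r\in\R^n$ define
\begin{equation}\label{Phi}
\Phi_{jv}(r)=\min_q\Bigg[\sum_{i\in N_{jv}}\cosh\frac{(r+Bq)_i}{as_i}+\sum_{k\in E_{jv}}\cosh\frac{q_k}{aT_jc_k}\Bigg],
\end{equation}
where $q\in\R^m$ vanishes outside $E_{jv}$. This is the cost of disposing of $r$ near $v$, by shipping the quantities $q$ and storing the rest. The objective is smooth, jointly convex in $(r,q)$ and strongly convex in $q$. By the implicit function theorem the minimizer $q^{jv}(r)$ is smooth, so $\Phi_{jv}$ is smooth and convex. Both depend only on the components $r_i$ with $i\in N_{jv}$.

We say that $w\in\R^n$ has \emph{size $\sigma$ at scale $j$} if $w=u-Bq$ for some $|u|\le\sigma as$ and $|q|\le\sigma aT_jc$.

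\begin{lemma}\label{l.Phi}
Let $\Phi=\Phi_{jv}$, and let $w,w'$ have sizes $\sigma,\sigma'$ at scale $j$. For every $r\in\R^n$,
\begin{align}
\Phi(r+w)&\le e^\sigma\Phi(r),\label{P1}\\
|(\nabla\Phi(r+w)-\nabla\Phi(r))^Tw'|&\le(e^\sigma-1)\sigma'\Phi(r),\label{P2}\\
\nabla\Phi(r)^Tr&\ge L\Phi(r)-L(n+m)e^{L+1}.\label{P3}
\end{align}
\end{lemma}

\begin{proof}
Write $\Phi(r)=\sum_l\cosh\alpha_l$, where the $\alpha_l$ are the arguments in (\ref{Phi}) at the minimizer. There are at most $n+m$ of them. Let $w=u-Bq$ as above. At the point $r+tw$, try the vector $q^{jv}(r)+tq$, set to zero outside $E_{jv}$. This gives
\[
\Phi(r+tw)\le\sum_l\cosh(\alpha_l+t\beta_l),\qquad|\beta_l|\le\sigma,
\]
for all real $t$, with equality at $t=0$. Taking $t=1$ proves (\ref{P1}). Comparing second derivatives at $t=0$ gives $w^T\nabla^2\Phi(r)w\le\sigma^2\Phi(r)$. This holds at every $r$, and likewise for $w'$. The Hessian is positive semidefinite, so the Cauchy--Schwarz inequality and (\ref{P1}) yield
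\[
|w^T\nabla^2\Phi(r+tw)w'|\le\sigma\sigma'e^{t\sigma}\Phi(r),\qquad 0\le t\le1 .
\]
Integration over $t$ proves (\ref{P2}).

In the same way $\Phi((1+t)r)\le\sum_l\cosh((1+t)\alpha_l)$, with equality at $t=0$. Hence $\nabla\Phi(r)^Tr=\sum_l\alpha_l\sinh\alpha_l$. It remains to check that $\alpha\sinh\alpha\ge L\cosh\alpha-Le^{L+1}$. For $|\alpha|\le L+1$ the right-hand side is negative. Otherwise $\alpha\tanh\alpha\ge|\alpha|-1\ge L$.
\end{proof}

The gradients of the local costs serve as prices. They are computed from delayed data and added up, and each edge sends its nominal capacity towards the lower price:
\begin{equation}\label{l0}
p(t)=\sum_{j=0}^L\sum_{v=1}^n\nabla\Phi_{jv}\big(r_j(t-\theta_j)\big),\qquad
\lambda^0_k(t)=-c_k\sign\,(B^Tp(t))_k .
\end{equation}

\begin{lemma}\label{l.main}
Let $d$ be feasible and let $\lambda^0$ be given by (\ref{l0}). Then at all times and for all $j,v$,
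\begin{equation}\label{loc}
|q^{jv}(r_j)|\le8LaT_jc,\qquad|(r_j+Bq^{jv}(r_j))_i|\le8Las_i\quad(i\in N_{jv}).
\end{equation}
\end{lemma}

\begin{proof}
Take $\lambda^\ast,y$ from Definition \ref{d.feas} and set $\mu=\lambda^0-\lambda^\ast$. Then
\begin{equation}\label{mu}
\rho=\dot y+B\mu,\qquad|\mu|\le2c,\qquad p^TB\mu\le0 .
\end{equation}
The last inequality holds because $\lambda^0$ minimizes $p^TB\lambda$ over $|\lambda|\le c$. Define $g_j$ and $\bar y_j$, with zero initial conditions, by
\[
\dot g_j=-g_j/\tau_j+\mu,\qquad\tau_j\dot{\bar y}_j=y-\bar y_j,
\]
and let $\tilde r_j=Bg_j$. We have $|g_j|\le2\tau_jc$, hence $|\dot g_j|\le4c$, and also $|\bar y_j|\le s$. By (\ref{r}) and (\ref{mu}), $r_j-\tilde r_j=y-\bar y_j$, so that $|r_j-\tilde r_j|\le2s$. Consequently
\[
r_j(t-\theta_j)-\tilde r_j(t)=(r_j-\tilde r_j)(t-\theta_j)-B\big(g_j(t)-g_j(t-\theta_j)\big)
\]
has size $\max\{2/a,\,4\theta_j/(aT_j)\}=16/a$ at scale $j$. The vector $B\mu$ has size $2/(aT_j)$. Since $e^{16/a}-1\le32/a$, inequality (\ref{P2}) gives
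\begin{equation}\label{err}
\big|\big(\nabla\Phi_{jv}(\tilde r_j(t))-\nabla\Phi_{jv}(r_j(t-\theta_j))\big)^TB\mu\big|
\le\frac{64}{a^2T_j}\Phi_{jv}(\tilde r_j)=\frac{L}{2\tau_j}\Phi_{jv}(\tilde r_j).
\end{equation}

The function $V=\sum_{j,v}\Phi_{jv}(\tilde r_j)$ is locally absolutely continuous, and almost everywhere
\[
\dot V=\sum_{j,v}\nabla\Phi_{jv}(\tilde r_j)^T\big(-\tilde r_j/\tau_j+B\mu\big).
\]
Subtract the nonpositive quantity $p^TB\mu$, and apply (\ref{P3}) and (\ref{err}) to each term:
\[
\dot V\le\sum_{j,v}\frac{L}{\tau_j}\Big((n+m)e^{L+1}-\frac12\Phi_{jv}(\tilde r_j)\Big)
\le\frac{2L}{\tau_0}n(n+m)e^{L+1}-\frac{L}{2\tau_L}V .
\]
Since $V(0)\le(L+1)n(n+m)$, comparison and (\ref{nm}) give, for all $t$,
\[
V\le2^{L+2}n(n+m)e^{L+1}\le(8e)^{L+1}.
\]
The vector $r_j-\tilde r_j$ has size $2/a$. By (\ref{P1}), each argument $\alpha$ at the minimizer for $\Phi_{jv}(r_j)$ satisfies
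\[
e^{|\alpha|}\le2\Phi_{jv}(r_j)\le2e^{2/a}V\le3(8e)^{2L}\le e^{8L}.
\]
This is (\ref{loc}).
\end{proof}

The local solutions are now combined into a global one. For $j<L$ let
\[
\omega_{jv}(i)=\max\{e^{-2^{-j}\dist(i,v)}-e^{-L},\,0\},\qquad
\chi_{jv}(i)=\frac{\omega_{jv}(i)}{\sum_{v'}\omega_{jv'}(i)} .
\]
The weight $\chi_{jv}$ vanishes outside $N_{jv}$. Define
\begin{equation}\label{glue}
(q_j)_k=\sum_v\chi_{jv}(k^+)\,q^{jv}_k(r_j),\qquad u_j=r_j+Bq_j .
\end{equation}
For $j=L$ every set $N_{Lv}$ contains all the nodes, so $q^{Lv}(r_L)$ does not depend on $v$. Call it $\hat q$ and let $\hat u=r_L+B\hat q$. Set
\[
u_L=\frac{\one^Tr_L}{\one^Ts}\,s\quad\text{if there is no external edge},\qquad u_L=0\quad\text{otherwise}.
\]
Fix a spanning tree, together with one external edge if there is any. There is a unique $q'$ supported on these edges with $Bq'=u_L-\hat u$. Let $q_L=\hat q+q'$. With these definitions, $r_j=u_j-Bq_j$ for all $j\le L$.

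\begin{lemma}\label{l.glue}
If (\ref{loc}) holds, then
\[
|u_j|\le72Las,\quad|q_j|\le8LaT_jc\quad(j<L),\qquad|q_L|\le24LaT_Lc .
\]
\end{lemma}

\begin{proof}
Let $j<L$ and drop it from the weights. The bound on $q_j$ holds because each component is a convex combination. Let $Z_i=\sum_v\omega_v(i)\ge1-e^{-L}\ge1/2$, and let $i,i'$ be adjacent, with $Z_i\ge Z_{i'}$. Their distances from $v$ differ by at most one, so
\[
|\omega_v(i)-\omega_v(i')|\le2^{-j}\big(\omega_v(i)+\omega_v(i')+e^{-L}\big).
\]
As $ne^{-L}\le1\le2Z_i$, we obtain
\[
\sum_v|\chi_v(i)-\chi_v(i')|\le\frac{2}{Z_i}\sum_v|\omega_v(i)-\omega_v(i')|\le8\cdot2^{-j}.
\]
For every node $i$,
\[
(u_j)_i=\sum_v\chi_v(i)\,(r_j+Bq^{jv})_i+\sum_kb_{ik}\sum_v\big(\chi_v(k^+)-\chi_v(i)\big)q^{jv}_k .
\]
Therefore $|(u_j)_i|\le8Las_i+8\cdot2^{-j}\cdot8LaT_j\kappa_i\le72Las_i$.

For $j=L$ we have $\|u_L\|_1\le\|\hat u\|_1\le8La\,\one^Ts$, because $\one^Tr_L=\one^T\hat u$ when there is no external edge. Each $q'_k$ is, up to sign, a sum of components of $u_L-\hat u$. Hence $|q'_k|\le16La\,\one^Ts\le16LaT_Lc_k$. Adding $|\hat q|\le8LaT_Lc$ ends the proof.
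\end{proof}

Let $W_j$ be the scalar filter, applied componentwise, with transfer function
\begin{equation}\label{W}
e^{-\theta_j\zeta}\,\frac{1+\tau_j\zeta}{1+2\tau_j\zeta}=\frac{e^{-\theta_j\zeta}}{2}\Big(1+\frac1{1+2\tau_j\zeta}\Big).
\end{equation}
It is the convolution with a probability measure on $\R_+$ of mean $\theta_j+\tau_j$. The correcting flow is
\begin{equation}\label{l1}
\lambda^1=\sum_{j=0}^{L-1}(I-W_j)\phi_j+\phi_L,\qquad\phi_j(t)=\frac{q_j(t-\theta_j)}{\tau_j}.
\end{equation}
Both (\ref{l0}) and (\ref{l1}) use only data that are at least $\theta_0$ old. The closed-loop system therefore has a unique solution for all $t\ge0$, obtained in steps of length $\theta_0$.

\begin{theorem}\label{th.main}
Let Assumption \ref{a.conn} hold and let $0<\varepsilon\le1$. For every feasible demand, the controller $\lambda=\lambda^0+\lambda^1$ given by (\ref{xi}), (\ref{l0}), (\ref{l1}) guarantees
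\[
|\lambda(t)|\le(1+\varepsilon)c,\qquad|x(t)|\le\frac{CL^3}{\varepsilon}\,s\qquad\text{for all }t\ge0,
\]
with $C=2^{21}$. It is $h$-distributed for $h\le T_{\min}/L$. For an arbitrary $h>0$ there is an $h$-distributed controller with margin $\varepsilon$ and storage factor
\begin{equation}\label{R}
R=\frac{CL^3}{\varepsilon}\Big(1+\frac{hL}{T_{\min}}\Big).
\end{equation}
\end{theorem}

\begin{proof}
{\it Capacity.} By Lemmas \ref{l.main} and \ref{l.glue} and by (\ref{par}), $|\phi_j|\le1024\,c/a$ for $j<L$ and $|\phi_L|\le3072\,c/a$. Hence
\[
|\lambda^1|\le(2048L+3072)\,c/a\le\varepsilon c,
\]
while $|\lambda^0|\le c$.

{\it Storage.} Let $\rho_j(t)=r_j(t-\theta_j)/\tau_j$ and $\psi_j(t)=u_j(t-\theta_j)/\tau_j$, so that $\rho_j+B\phi_j=\psi_j$. By (\ref{r}), the transfer function from $\rho$ to $\rho_j$ is $e^{-\theta_j\zeta}/(1+\tau_j\zeta)$. Since $\theta_j$ and $\tau_j$ double with $j$, this gives $\rho_{j+1}=W_j\rho_j$. Thus
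\[
\rho=(\rho-\rho_0)+\sum_{j<L}(I-W_j)\rho_j+\rho_L ,
\]
and adding $B\lambda^1$ yields
\begin{equation}\label{dx}
\dot x=(\rho-\rho_0)+\sum_{j<L}(I-W_j)\psi_j+\psi_L .
\end{equation}
We bound the integral of each term. By (\ref{r}),
\[
\int_0^t(\rho-\rho_0)=\int_{t-\theta_0}^t\rho+r_0(t-\theta_0).
\]
In absolute value, the first summand is at most $2s+2\theta_0\kappa\le10s$ by (\ref{mu}). The second is at most $72Las+8LaT_0\kappa\le80Las$ by Lemma \ref{l.glue}.

For $j<L$, the integral $\int_0^t(I-W_j)\psi_j$ is the average of $\int_{t-\sigma}^t\psi_j$ over a delay $\sigma$ of mean $\theta_j+\tau_j\le2\tau_j$. Its absolute value is therefore at most $144Las$.

If there is an external edge, then $\psi_L=0$. Otherwise $\one^T\rho=\one^T\dot y$. Since $\rho_L$ is the convolution of $\rho$ with a probability measure, $\int_0^t\one^T\rho_L$ is an average of values of $\one^Ty$. Hence $|\int_0^t\psi_L|\le s$. Altogether
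\[
|x|\le(144L^2a+80La+11)\,s\le225L^2a\,s\le CL^3s/\varepsilon .
\]

{\it Information.} Let $h\le T_{\min}/L$. At scale $j$, the flows $\lambda^0_k(t)$ and $\lambda_k^1(t)$ use the signal $(r_j)_i$ only up to time $t-\theta_j$, and only if some set $N_{jv}$ contains both $i$ and an end of $k$. For such $i$,
\[
h\dist(i,k)\le h(2^{j+1}L+1)\le\theta_j .
\]
Suppose that $\lambda^0$ and $\lambda^1$ have the required dependence on $x$ up to time $t_0$. By (\ref{xi}), for $t'\le t_0$ the value $(r_j)_i(t')$ then depends on each $x_{i'}$ only up to time $t'-h\dist(i',i)$. By the last display and the triangle inequality, $\lambda^0$ and $\lambda^1$ have the required dependence up to time $t_0+\theta_0$. They vanish on $[0,\theta_0]$, so induction shows that the controller is $h$-distributed.

For arbitrary $h$, design the controller for the storages $(1+hL/T_{\min})s$. Feasible demands remain feasible, $L$ is unchanged, and $T_{\min}$ becomes $T_{\min}+hL\ge hL$. This proves (\ref{R}).
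\end{proof}

\begin{remark}
Equivalently, the controller respects given capacities $c$ for every demand that the planner can serve with capacities $c/(1+\varepsilon)$. A common initial state $|x(0)|\le s$ of planner and controller is handled by applying the theorem to $x-x(0)$ with storages $2s$. The constant $C$ has not been optimized, and with this value the bound is below $n$ only for very large networks.
\end{remark}

\begin{remark}{\bf (Time-varying flow bounds)}
The only properties of $\lambda^0$ used in the estimates are $|\lambda^0|\le c$ and (\ref{mu}). Suppose that the planner must keep $\lambda^\ast_k(t)$ in a closed interval $I_k(t)\subseteq[-c_k,c_k]$, whose endpoints are measurable and are revealed to edge $k$ at time $t$. Let $\lambda_k^0(t)$ be the lower endpoint if $(B^Tp)_k\ge0$ and the upper one otherwise. Then the storage bound is unchanged, and $\lambda_k(t)$ stays within $\varepsilon c_k$ of $I_k(t)$.
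\end{remark}

\section{Networks with nonlinear node dynamics}\label{sec.nonl}

As in \cite[Section 4]{dp}, we now let the nodes have their own dynamics:
\begin{equation}\label{nonl}
\dot x_i=f_i(x_i)+(B\lambda)_i+d_i,\qquad x_i(0)=0,\qquad i=1,\ldots,n .
\end{equation}
Each $f_i$ is continuous and nonincreasing. The nodes are then incrementally passive, and solutions exist and are unique in forward time. A demand is feasible if some flow $|\lambda^\ast|\le c$ produces a solution $y$ of (\ref{nonl}) with $|y|\le s$. The explicit controllers of \cite[Corollary 1]{dp} require all the $f_i$ to be equal. Here they may differ. Write
\[
f_i([-s_i,s_i])=[\bar f_i-\gamma_i,\ \bar f_i+\gamma_i].
\]
We ask that the nodes, like the edges, have a margin.

\begin{assumption}\label{a.f}
There is $K\ge1$ such that, for all $i$,
\[
f_i(Ks_i)\le\bar f_i-(1+\varepsilon)\gamma_i,\qquad f_i(-Ks_i)\ge\bar f_i+(1+\varepsilon)\gamma_i .
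\]
\end{assumption}

For $\varepsilon\le 1$ this holds with $K=4$ for all the laws $f_i(x_i)=-\ell_i|x_i|^{\beta_i}\sign x_i$ with $\ell_i\ge0$ and $\beta_i\ge1/2$. The \emph{augmented network} is obtained by attaching an external edge of capacity $\gamma_i$ to each node with $\gamma_i>0$.

\begin{theorem}\label{th.nonl}
Let $0<\varepsilon\le1$ and $h>0$, and let Assumptions \ref{a.conn} and \ref{a.f} hold. Let $\hat R$ be the factor (\ref{R}) computed for the augmented network. Then (\ref{nonl}) admits an $h$-distributed controller with margin $\varepsilon$ and storage factor $2\hat R+K$.
\end{theorem}

\begin{proof}
Let $d$ be feasible for (\ref{nonl}). Then $d+\bar f$ is feasible for the linear system (\ref{net}) on the augmented network: use $\lambda^\ast$ on the original edges and $f_i(y_i)-\bar f_i$ on the new ones. Apply the controller of Theorem \ref{th.main} to
\[
\dot{\hat x}=B\lambda+\nu+\bar f+d,\qquad\hat x(0)=0,
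\]
where $\nu_i$ is the flow on the new edge at node $i$, and $\nu_i=0$ if $\gamma_i=0$. This gives $|\lambda|\le(1+\varepsilon)c$, $|\nu|\le(1+\varepsilon)\gamma$ and $|\hat x|\le\hat Rs$.

Only $\lambda$ is applied to the physical network. The difference $\eta=x-\hat x$ obeys
\[
\dot\eta_i=f_i(x_i)-\bar f_i-\nu_i,\qquad\eta_i(0)=0 .
\]
Node $i$ obtains $\hat x_i$ by integrating this equation, so the controller is $h$-distributed by the same induction as before. If $\eta_i>(\hat R+K)s_i$, then $x_i>Ks_i$, and $\dot\eta_i\le0$ by Assumption \ref{a.f}. The opposite case is symmetric. Hence $|\eta|\le(\hat R+K)s$ and $|x|\le(2\hat R+K)s$.
\end{proof}

\section{Limits of causal control}\label{sec.lower}

We return to (\ref{net}), without external edges. Fix a causal controller with margin $\varepsilon\ge0$ and storage factor $R$. Consider the states $x(t)$ that it reaches under feasible demands, at times when $y(t)=0$ for some flow $\lambda^\ast$ as in Definition \ref{d.feas}. Let $\mathcal X$ be the closure of the set of these states. It is compact and contains the origin. The next lemma expresses the fact that the planner can prepare for a burst without the controller noticing.

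\begin{lemma}\label{l.round}
Let $x\in\mathcal X$, $T>0$ and $|\lambda^\circ|\le c$. There is a point
\[
x'=x+TB(\bar\lambda-\lambda^\circ),\qquad|\bar\lambda|\le(1+\varepsilon)c,
\]
such that $x'-TB\nu\in\mathcal X$ for every $\nu$ with $|\lambda^\circ+\nu|\le c$ and $|TB\nu|\le s$. Moreover $|x|\le(R-1)s$.
\end{lemma}

\begin{proof}
Suppose first that $x$ is reached at a time $t_0$ with $y(t_0)=0$. From then on, apply the demand $-B\lambda^\circ$ for a time $T$, then $-TB\nu/\delta$ for a time $\delta$, and then zero. This demand is feasible. The planner uses $\lambda^\circ+\nu$ on the first interval and zero afterwards, which brings $y$ to $TB\nu$ and back to $0$.

Let $\bar\lambda$ be the mean of $\lambda$ on the first interval. By causality it does not depend on $\nu$ or $\delta$. After the second interval the state is $x'-TB\nu+O(\delta)$, and we let $\delta\to0$. For the last claim, apply instead the demand $\pm s/\delta$ for a time $\delta$. A general $x\in\mathcal X$ is a limit of reached states, and we pass to a subsequence along which $\bar\lambda$ converges.
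\end{proof}

Given $p\in\R^n$, unit capacities and $T=1$, the choice $\lambda^\circ=-\sign(B^Tp)$ gives
\begin{equation}\label{hold}
p^T(x'-x)\ge-\varepsilon\|B^Tp\|_1 .
\end{equation}
It also leaves room for $\nu_k=\pm1$ on every edge whose ends have the same value of $p$.

In the next theorem, part (i) adapts the nested-interval argument of \cite{dlno,psr,ros}. Part (ii) uses the pairing idea from the carpool lower bound of \cite{ajtai}, and part (iii) is in the spirit of the balancing games of \cite{bar}.

\begin{theorem}\label{th.lower}
Every causal controller with margin $\varepsilon$ and storage factor $R$ obeys the following bounds.
\begin{enumerate}
\item[(i)] On the path with $n$ nodes and unit storages and capacities, $R\ge\frac12\log_8n$ for $0\le\varepsilon\le1$.
\item[(ii)] For each $\varepsilon\in(0,1/2]$ there is a network with $L=O(\log(1/\varepsilon))$ on which $R\ge1/(40\varepsilon L)$.
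\item[(iii)] On the star with $n$ nodes and unit storages and capacities, $R\ge n$ for $\varepsilon=0$.
\item[(iv)] On every network, $R\ge h/T_{\min}$ if the controller is $h$-distributed.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that some $x\in\mathcal X$ has mean at least $H$ on an interval of $8\ell$ nodes. Apply Lemma \ref{l.round} with $T=\ell$ and $\lambda^\circ=0$. At most $4\ell$ units leave the interval, so $x'$ has mean at least $H-1/2$ on one of its eight blocks of length $\ell$. Choose $\nu$ so that $-TB\nu$ equals $1$ on this block, $-1$ on an adjacent block, and $0$ elsewhere. Then $|\nu|\le1$, and the new point of $\mathcal X$ has mean at least $H+1/2$ on $\ell$ consecutive nodes. Starting from $x=0$, this step can be made $\lfloor\log_8n\rfloor$ times. Thus $R\ge1+\frac12\lfloor\log_8n\rfloor$.

(ii) Let $D=\lceil2\log_2(1/\varepsilon)\rceil\ge2$ and $M=2^D$. The $D$-dimensional Bene\v s network has $(2D+1)M$ nodes of degree at most four, $4DM$ edges, $M$ inputs and $M$ outputs. For every bijection from inputs to outputs it contains node-disjoint paths which join each input to its image \cite[Section 3.2]{lei}. Add $M$ terminals and join terminal $i$ to input $i$ and to output $i$, so that $m=(4D+2)M$. The pairs of any pairing of the terminals can then be joined by node-disjoint paths. Let all capacities be one. Let the storage be $1$ at the terminals and $1/n$ elsewhere. Then $D\le L=O(D)$.

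Denote by $\langle\cdot,\cdot\rangle$ the inner product restricted to the terminals, and let $x$ maximize $Q(x)=\langle x,x\rangle$ over $\mathcal X$. Sort the terminals by the value of $x$, pair consecutive ones, and join the pairs by disjoint paths. On each path, ends included, let $p$ be the mean of $x$ over the pair. Let $p=0$ elsewhere. The differences within the pairs add up to at most $2R$, so $Q(x-p)\le2R^2$.

Take $x'$ as in (\ref{hold}). It lies in $\mathcal X$, by the case $\nu=0$. We have $\|B^Tp\|_1\le2Rm$, and the nodes other than the terminals contribute at most $2R^2$ to $p^T(x'-x)$. Hence
\begin{align*}
Q(x')\ge2\langle p,x'\rangle-Q(p)&=Q(x)-Q(x-p)+2\langle p,x'-x\rangle\\
&\ge Q(x)-6R^2-4\varepsilon Rm .
\end{align*}
Now choose $\nu=\pm1$ along the paths, so that in each pair $-B\nu$ adds one unit to the larger component of $x'$ and removes one from the smaller. This increases $Q$ by at least $2$ per pair. By maximality of $x$,
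\[
M\le6R^2+4\varepsilon R(4D+2)M .
\]
Either $R^2\ge M/12\ge1/(12\varepsilon^2)$, or $R\ge1/(16\varepsilon(2D+1))$. In both cases $R\ge1/(40\varepsilon D)\ge 1/(40\varepsilon L)$.

(iii) Number the center $0$ and the leaves $1,\ldots,n-1$. The function
\[
F(\sigma)=\max_{x\in\mathcal X}\Big(\sigma x_0+\sum_{l=1}^{n-1}l\,x_l\Big)
\]
is convex, and the component $x_0$ of any maximizer is a subgradient of $F$ at $\sigma$. Fix a leaf $i$, let $x$ be a maximizer for $\sigma=i$, and let $p=(i,1,2,\ldots,n-1)^T$. By (\ref{hold}), $p^Tx'\ge p^Tx$. Taking $\nu=\pm1$ on the edge between $0$ and $i$, and zero elsewhere, gives two maximizers whose components $x_0$ differ by $2$. This happens at each of the $n-1$ points $\sigma=i$, and subgradients are nondecreasing in $\sigma$. The largest and smallest values of $x_0$ on $\mathcal X$ therefore differ by at least $2(n-1)$. By the last claim of Lemma \ref{l.round}, $R-1\ge n-1$.

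(iv) Let $s_i/\kappa_i=T_{\min}$ and $\lambda^\circ_k=b_{ik}c_k$. The two constant demands $\pm B\lambda^\circ$ are feasible, and they produce the same flow on $[0,h)$. The corresponding values of $x_i(h)$ differ by $2h\kappa_i$, so $Rs_i\ge h\kappa_i$.
\end{proof}

For equal storages, the bound (iii) is the exact worst case at zero margin. It is approached by saturated static controllers which measure only $z=B^Tx$. The following statement is a continuous-time counterpart of the stability results in \cite{abbs,akk}. We write $\sat$ for the saturation at $\pm1$.

\begin{proposition}
Let $s=\one$, let the capacities be arbitrary, and assume that there is no external edge. For every $\delta>0$ the controller $\lambda_k=-c_k\sat(z_k/(2\delta))$ has margin $0$ and storage factor $n+(n-1)\delta$.
\end{proposition}

\begin{proof}
Let $P$ be the convex set of the vectors $A\one$, where $A$ is a skew-symmetric $n\times n$ matrix with $|A_{il}|\le1+\delta$. Let $\tilde x=x-y$, let $A\one$ be its Euclidean projection on $P$, and let $p=\tilde x-A\one$. Then $A$ maximizes $p^TA\one=\sum_{i<l}A_{il}(p_i-p_l)$. Hence $A_{il}=(1+\delta)\sign(p_i-p_l)$ whenever $p_i\ne p_l$.

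Suppose that $p_i>p_{i'}$. Then $A_{ii'}=-A_{i'i}=1+\delta$. Every other $l$ has $p_l<p_i$ or $p_l>p_{i'}$, so $A_{il}\ge A_{i'l}$. It follows that $\tilde x_i-\tilde x_{i'}>2+2\delta$, and so $x_i-x_{i'}>2\delta$. Thus $\lambda_k=-c_k\sign(B^Tp)_k$ on every edge with $(B^Tp)_k\ne0$, and
\[
\frac{d}{dt}\,\frac12\|p\|_2^2=p^TB(\lambda-\lambda^\ast)\le0 .
\]
Since $p(0)=0$, the vector $\tilde x$ stays in $P$, and $|x_i|\le(n-1)(1+\delta)+1$.
\end{proof}

\section{Conclusions}

In an undirected single-commodity network with no capacity to spare, foresight can be worth a factor $n$ in storage. With a margin $\varepsilon\in(0,1]$ on the edges it is worth at most $O(L^3/\varepsilon)$, and the same is therefore true of any internal model or forecast of the demand. Three questions remain. The right power of $L$ lies between one and three. We do not know whether $L$ can be replaced by $\log n$ when the capacities or the storages are spread over an exponential range. Nor do we know whether a polylogarithmic factor can be attained by edge controllers which, like those of \cite{dp}, do not communicate at all.

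\end{document}
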